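# Order-optimal asymptotic tracking of the average, maximum, and median in synchronous anonymous networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study dynamic consensus on a fixed, connected, undirected network with $n$ agents and diameter $D$, where each reference signal changes by at most $\sigma$ per round. Communication is synchronous and reliable, agents can distinguish their own links, and real arithmetic is exact. We give one deterministic protocol for the average, the maximum, and the median. It uses no identifiers, no tuning parameters, no knowledge of $n$, $D$, or $\sigma$, and a fixed number of scalars per link. From any initial state, the error of every agent converges linearly to $[0,48\sigma D]$ with rate $2^{-1/(16D)}$. On every such network, no deterministic protocol can guarantee an asymptotic error below $\sigma D/2$. We also prove a non-asymptotic bound that is independent of the initial state and loses a factor $O(\log n)$. Finally, we show that the ADMM protocols previously proposed for these problems can have unbounded error for the maximum and for the median.**

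## I. INTRODUCTION

In the *dynamic consensus problem*, each agent of a network observes a time-varying signal, and all agents must follow a given function of these signals by communicating with their neighbors. Most protocols are designed for one function. Deplano, Bastianello, Franceschelli, and Johansson [1] treated the average, the maximum, and the median together, using a distributed alternating direction method of multipliers (DOT-ADMM). Their protocol needs no global information and no particular initialization. Their main theorem states that its error converges linearly to an interval of length proportional to $\sigma\sqrt{|\mathcal E|}$, where $\mathcal E$ is the edge set. Both the rate and the proportionality factor involve a metric subregularity constant that is not estimated.

**Main contribution.** We determine the best achievable asymptotic error, up to an absolute constant, on every fixed connected undirected graph with synchronous and reliable links.

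- A new deterministic protocol attains error $48\sigma D$ at every agent, with an explicit linear rate (Theorem 1). It needs no identifiers, global information, or initialization. It also covers all quantiles and other minimizers of convex losses.
- After $O(D\log n)$ rounds, its error is at most $O(\sigma D\log n)$ plus a geometrically decaying term that does not depend on the initial state. The factor $\log n$ in the error is needed in at most $O(D\log n)$ rounds of the entire execution.
- Every deterministic protocol has worst-case asymptotic error at least $\sigma D/2$, even with identifiers and unlimited messages (Proposition 2).
- A change of protocol is necessary. For the maximum and the median, DOT-ADMM can have unbounded error, so [1, Theorem 1] does not hold as stated for these two functions (Proposition 3).

**Related literature.** The DOT-ADMM analysis has been extended to unreliable networks [2] and to open networks [3], with rates expressed through a subregularity or paracontraction constant.

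*(Average)* - Linear protocols are surveyed in [4]. Their error bounds depend on the spectrum of the graph Laplacian, which can be unfavorable even when $D$ is small.

*(Maximum)* - Two protocols are given in [5]. One needs a parameter $\alpha>\sigma$, has error at most $(D+1)\sigma+\alpha D$, and is inexact for constant signals. The other needs a bound $\bar D\ge D$ and $\bar D+1$ scalars per agent, and has error at most $(\bar D+1)\sigma$. These constants are better than ours when accurate bounds are known. The self-tuning protocol of [6] also needs a bound on $\sigma$.

*(Median)* - The protocol of [7] was reported in [1] to fail on heterogeneous signals. The protocol of [8] treats constant signals observed with noise and a vanishing bias.

*(Distributed computing)* - Given a leader, aggregation on a shortest-path tree tracks the average and the maximum within $O(\sigma D)$. Deterministic anonymous agents cannot in general elect a leader. For such agents, [9] computes quantized averages of static inputs in $O(n^2)$ rounds with finite memory. Universal self-stabilizing protocols [10], [11] exchange structures that grow with the network, and a variant for changing inputs has amortized delay $n-1$ [12]. We know of no earlier protocol with error $O(\sigma D)$ that is deterministic, anonymous, and free of global information, and that uses a fixed number of scalars per link.

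Several of our ingredients are classical: antisymmetric edge flows [13], bisection on a tree [14], halving the number of candidates by merging [15], and self-stabilizing clocks, distances, and resets [16]. We add two elements. First, the covering radius of a shrinking set of roots replaces the unknown diameter as the time scale. Second, the flows certify bounds on the objective that remain valid while the roots are changing.

**Structure of the paper.** Section II fixes the notation and Section III states the problem. Section IV presents the protocol and proves the main theorem. Section V contains the lower bound and the comparison with DOT-ADMM.

## II. NOTATION AND PRELIMINARIES

For tuples, $\le$, $\max$, and $\min$ refer to the lexicographic order, while $\preceq$ and $\vee$ denote the componentwise order and maximum. The lexicographic order on $\mathbb R^2$ is total and compatible with addition. We write $(s)_+=\max\{s,0\}$ in both $\mathbb R$ and $\mathbb R^2$. We set $\bar{\mathbb R}=\mathbb R\cup\{\pm\infty\}$, $\sup\emptyset=-\infty$, and $\inf\emptyset=+\infty$. The least element of $\{1,2,4,\dots\}$ that is at least $d$ is denoted by $\langle d\rangle$.

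### A. Networks and graphs

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is fixed, undirected, and connected, with $n\ge2$ nodes and diameter $D$. Node $i$ has neighbor set $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. The *covering radius* of a nonempty set $\mathcal R\subseteq\mathcal V$ is $\operatorname{rad}(\mathcal R)=\max_i\operatorname{dist}(i,\mathcal R)\le D$.

In round $k\ge1$, agent $i$ sends each neighbor a message computed from its state at time $k-1$. It then reads its signal and the incoming messages, and computes its state at time $k$. Each agent has a private ordering of its links. Node labels are used only in the analysis.

### B. Rate of convergence

**Definition 1:** *A nonnegative sequence $e(k)$ converges R-linearly to $[0,\varepsilon]$ with rate $\mu\in(0,1)$ if there is a finite $A$ such that $e(k)\le\varepsilon+A\mu^k$ for all $k$.*

This is the notion used in [1], with the rate made explicit. The constant $A$ may depend on the sequence.

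## III. PROBLEM STATEMENT

Agent $i$ observes $u_i(k)\in\mathbb R$ and maintains an estimate $x_i(k)\in\mathbb R$. The signals may be unbounded.

**Assumption 1:** *There is $\sigma\ge0$ such that $|u_i(k+1)-u_i(k)|\le\sigma$ for all $i$ and $k$.*

For an objective function $\mathrm{obj}$, the tracking error and the spread of the signals are
$$e(k)=\max_i|x_i(k)-\mathrm{obj}(\boldsymbol u(k))|,\qquad S(k)=\max_iu_i(k)-\min_iu_i(k).$$
The Euclidean norm of the error vector is at most $\sqrt n\,e(k)$.

### A. Optimization problem description

Let agent $i$ hold a nondecreasing function $\psi_i:\mathbb R\to\mathbb R$ with $\psi_i(t)<0$ for $t<0$ and $\psi_i(t)\ge0$ for $t>0$. Define
$$f(\boldsymbol u)=\inf\Big\{x\in\mathbb R:\ \sum_i\psi_i(x-u_i)\ge0\Big\}.\tag{1}$$
This is the smallest minimizer of the convex function $x\mapsto\sum_i\int_0^{x-u_i}\psi_i(t)\,dt$.

**Proposition 1:** *The function $f$ is nondecreasing in each argument, satisfies $f(\boldsymbol u+c\mathbf 1)=f(\boldsymbol u)+c$, and lies between $\min_iu_i$ and $\max_iu_i$. Moreover:*

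i) *if $\psi_i(t)=t$, then $f=\mathrm{avg}$;*

ii) *if $\psi_i(t)=\mathbb 1_{\{t\ge0\}}-q$ with $q\in(0,1]$, then $f(\boldsymbol u)$ is the $\lceil qn\rceil$-th smallest entry of $\boldsymbol u$, and $q=1$ gives the maximum;*

iii) *for $q=1/2$ in ii), $\mathrm{med}(\boldsymbol u)=\frac12\big(f(\boldsymbol u)-f(-\boldsymbol u)\big)$.*

*Proof:* The sum in (1) depends only on the differences $x-u_i$ and is nonincreasing in each $u_i$. It is negative for $x<\min_iu_i$ and nonnegative for $x>\max_iu_i$. This gives the general properties. The sum equals $nx-\sum_iu_i$ in i), and $|\{i:u_i\le x\}|-qn$ in ii). In iii), $f(\boldsymbol u)$ and $-f(-\boldsymbol u)$ are the entries of ranks $\lceil n/2\rceil$ and $\lfloor n/2\rfloor+1$. ■

By the first two properties, $f(\boldsymbol u(k))$ changes by at most $\sigma$ per round. To track the median, the agents run two copies of the protocol, on $\boldsymbol u$ and on $-\boldsymbol u$, and output half the difference of the two estimates. Both copies have the same $\sigma$ and the same spread.

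## IV. A BISECTION PROTOCOL FOR DYNAMIC CONSENSUS

The protocol maintains a spanning forest. Each tree computes a candidate interval for $f$, and the roots compare their results. If they disagree, some roots are eliminated. If they keep agreeing, the interval is bisected. A unique root is never required.

### A. The protocol

A *bracket* is a vector $\boldsymbol\beta\in\bar{\mathbb R}\times\mathbb R\times\bar{\mathbb R}\times\mathbb R$. It encodes two lower and two upper bounds. With $\boldsymbol\chi(x)=(-x,-x,x,x)$, its interval is
$$I(\boldsymbol\beta)=\{x\in\mathbb R:\boldsymbol\chi(x)\preceq\boldsymbol\beta\}=\big[-\min\{\beta_1,\beta_2\},\ \min\{\beta_3,\beta_4\}\big],$$
which is empty or compact. A *report* is a bit, called its *flag*, followed by a bracket.

Agent $i$ stores the following variables, all with arbitrary initial values of the indicated types:

- a clock $c_i$ and a distance $d_i$, both nonnegative integers;
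- a *ballot* $B_i=(t_i,\boldsymbol p_i,-h_i)$, where $\boldsymbol p_i$ is a report and the stamp $t_i$ and hop count $h_i$ are nonnegative integers;
- a *scale record* $Q_i=(g_i,H_i,-h_i')$ of integers, with $g_i,h_i'\ge0$ and $H_i\ge1$;
- a parent, which is a neighbor or is absent, a bit $\phi_i$, and a report $\boldsymbol a_i$;
- the estimate $x_i\in\mathbb R$ and an offset $o_i\in\mathbb R$;
- for each $j\in\mathcal N_i$ and each sign, a flow $y_{ij}^\pm\in\mathbb R^2$ and a request $q_{ij}^\pm\in\mathbb R^2$ with $q_{ij}^\pm\ge0$.

For a ballot or scale record $X$, let $X^\downarrow$ be $X$ with its hop count increased by one. This map preserves the order, and $X^\downarrow<X$.

Let $\Psi_i(t)=(\psi_i(t),1)\in\mathbb R^2$, where the second entry serves to break ties. Define the *credits* and *surpluses*
$$b_i^\pm=\sum_{j\in\mathcal N_i}y_{ij}^\pm,\qquad s_i^\pm=b_i^\pm\mp\Psi_i(o_i),$$
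and the local bracket $\boldsymbol v_i=(-\ell_i,-u_i,r_i,u_i)$, where
$$\ell_i=u_i+\sup\{t:\Psi_i(t)\le b_i^+\},\qquad r_i=u_i+\inf\{t:-\Psi_i(t)\le b_i^-\}.\tag{2}$$
For the average, $\ell_i-u_i$ and $u_i-r_i$ are the first entries of $b_i^+$ and $b_i^-$. For quantiles, $\ell_i,r_i\in\{-\infty,u_i,+\infty\}$.

In round $k$, agent $i$ uses the phase length $T_i=2H_i(k-1)+2$ and the position $\tau_i=c_i(k-1)\bmod 4T_i$. It applies four coordination rules in every round.

**(C1) Clock.** Set $c_i(k)=1+\max_{j\in\bar{\mathcal N}_i}\max\{c_j(k-1),t_j(k-1)\}$.

**(C2) Roots.** Let $\hat B=\max_{j\in\mathcal N_i}B_j(k-1)^\downarrow$. If $\hat B\ge B_i(k-1)$, set $B_i(k)=\hat B$ and take as parent the first neighbor attaining $\hat B$. Otherwise $i$ has no parent and is a *root* at time $k$. A root sets $B_i(k)=(c_i(k),\boldsymbol a_i(k-1),0)$ if $\tau_i=0$, and keeps its ballot otherwise.

**(C3) Distance.** Set $d_i(k)=0$ at a root, and $d_i(k)=1+\min_{j\in\bar{\mathcal N}_i}d_j(k-1)$ elsewhere. Write $\nu_i(k)=\langle d_i(k)\rangle$.

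**(C4) Scale.** Let $\hat Q=\max_{j\in\mathcal N_i}Q_j(k-1)^\downarrow$. If $\hat Q<Q_i(k-1)$ and $H_i(k-1)>\nu_i(k)$, let $Q'=(g_i(k-1)+1,\nu_i(k),0)$; we call this a *reset*. Otherwise let $Q'=\max\{Q_i(k-1),\hat Q\}$. With $g'$ the first entry of $Q'$, set $Q_i(k)=\max\{Q',(g',\nu_i(k),0)\}$.

The tracking rules depend on $\tau_i$. Rules (T3) and (T4) apply to each sign separately. Outgoing messages use the values and the parent at time $k-1$. Variables that no rule updates are unchanged.

**(T1)** If $\tau_i=0$, set $\phi_i=1$ if $i$ is a root at time $k$, and $\phi_i=0$ otherwise.

**(T2)** If $\tau_i=T_i$ and the bracket in $B_i(k)$ has a nonempty interval, set $x_i(k)$ to its midpoint and $o_i(k)=x_i(k)-u_i(k)$.

**(T3)** If $T_i<\tau_i<2T_i$, transfer $(s_i^\pm)_+$ to the parent, if any, and send it the request $(-s_i^\pm)_++\sum_jq_{ij}^\pm$. Overwrite each $q_{ij}^\pm$ with the request received from $j$, or with $0$ if there is none.

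**(T4)** If $2T_i\le\tau_i<3T_i$, go through the neighbors in order with budget $(s_i^\pm)_+$. Transfer to $j$ the minimum of $q_{ij}^\pm$ and the remaining budget, and subtract this amount from $q_{ij}^\pm$.

**(T5)** If $\tau_i=3T_i$, let $\boldsymbol a_i(k)$ have bracket $\boldsymbol v_i(k)$. Its flag is $1$ exactly when $\phi_i=1$ and $i$ is not a root.

**(T6)** If $\tau_i>3T_i$, send $\boldsymbol a_i$ to the parent, if any. Replace $\boldsymbol a_i$ with the componentwise maximum of itself and the reports received.

Finally, let $\pi_{ij}^\pm\ge0$ be the amount transferred from $i$ to $j$ in round $k$. In every round,
$$y_{ij}^\pm(k)=\tfrac12\big(y_{ij}^\pm(k-1)-y_{ji}^\pm(k-1)\big)+\pi_{ji}^\pm-\pi_{ij}^\pm.\tag{3}$$

**Remark 1:** *Messages and memory consist of a fixed number of scalars per link. Real numbers are handled exactly, and the clock is an unbounded integer counter. In [1], agents do not transmit their signals directly. Our reports can contain sampled signal values, so the protocol offers no privacy.*

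### B. Convergence analysis

Throughout, Assumption 1 holds and the initial state is arbitrary. Let $\mathcal R(k)$ be the set of roots at time $k\ge1$, and let $\bar H(k)=\langle\operatorname{rad}(\mathcal R(k))\rangle\le2D-1$.

**Lemma 1 (Coordination):**

i) *There is an integer $C$ such that, for all $i$, $t_i(k)\le C+k$ for $k\ge0$ and $c_i(k)=C+k$ for $k\ge D$.*

ii) *$\emptyset\ne\mathcal R(k+1)\subseteq\mathcal R(k)$ for $k\ge1$. In particular, $\bar H$ is nondecreasing.*

iii) *$\bar H(k-2D)\le H_i(k)\le\bar H(k)$ for all $i$ and $k\ge3D+1$.*

*Proof:* i) Let $C$ be the largest initial clock or stamp. By induction, all clocks and stamps at time $k$ are at most $C+k$. For $k\ge1$, the clock equals $C+k$ within distance $k$ of an agent that initially held $C$.

ii) Ballots never decrease, because a new ballot has stamp $c_i(k)>t_i(k-1)$. If $i\notin\mathcal R(k)$, then
$$B_i(k)=\max_{j\in\mathcal N_i}B_j(k-1)^\downarrow\le\max_{j\in\mathcal N_i}B_j(k)^\downarrow,$$
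so $i\notin\mathcal R(k+1)$. An agent with the largest ballot at time $k$ belongs to $\mathcal R(k+1)$.

iii) For $0\le t<k$, induction on $t$ in (C3) shows that $d_i(k)\le t$ if and only if $\operatorname{dist}(i,\mathcal R(k-t'))\le t'$ for some $t'\in\{0,\dots,t\}$. Hence, for $k\ge D+1$,
$$d_i(k)=\min\{t\in\{0,\dots,D\}:\operatorname{dist}(i,\mathcal R(k-t))\le t\}.$$
By ii), $d_i(k)$ is nondecreasing for $k\ge D+1$, and
$$\operatorname{dist}(i,\mathcal R(k-D))\le d_i(k)\le\operatorname{dist}(i,\mathcal R(k)).\tag{4}$$

Scale records never decrease. For every $k\ge1$,
$$Q_i(k)\le\max_{j\in\mathcal N_i}Q_j(k)^\downarrow\quad\text{or}\quad H_i(k)\le\nu_i(k).\tag{5}$$
Indeed, the first alternative holds if $Q_i(k)=\hat Q$. Otherwise, either $H_i(k)$ was set to $\nu_i(k)$, or $Q_i(k)=Q_i(k-1)>\hat Q$ was kept without a reset. Both cases give the second alternative.

By (5), a reset in round $k+1$ requires $\nu_i(k+1)<\nu_i(k)$. So there is no reset after round $D+1$, and all $g_i$ are equal and constant from time $2D+1$.

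For $k\ge2D+1$, an agent with the largest scale record therefore has the largest $H_i(k)$. It violates the first alternative in (5), so (4) gives $\max_iH_i(k)\le\bar H(k)$. For $k\ge3D+1$, propagation of the maximum and (4) give
$$H_i(k)\ge\max_jH_j(k-D)\ge\max_j\nu_j(k-D)\ge\bar H(k-2D).\qquad■$$

The next lemma holds even when the agents disagree on their positions. Let $\boldsymbol V(k)=\bigvee_i\boldsymbol v_i(k)$. Let $\boldsymbol\beta(k)$ be the componentwise maximum, over all agents at time $k$, of $\boldsymbol v_i$, $\boldsymbol\chi(x_i)$, $\boldsymbol\chi(u_i+o_i)$, and the brackets in $\boldsymbol a_i$ and $B_i$. Denote the lengths of $I(\boldsymbol V(k))$ and $I(\boldsymbol\beta(k))$ by $w(k)$ and $W(k)$.

**Lemma 2 (Valid bounds):** *For $k\ge1$,*
$$f(\boldsymbol u(k))\in I(\boldsymbol V(k)),\qquad\boldsymbol\beta(k+1)\preceq\boldsymbol\beta(k)+\sigma\mathbf 1.$$
*Consequently, $|x_i(k)-f(\boldsymbol u(k))|\le W(k)$, $W(k+1)\le W(k)+2\sigma$, and $w(k)\le\min\{W(k),S(k)\}$.*

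*Proof:* By (3), the flows are antisymmetric for $k\ge1$, so $\sum_ib_i^\pm=0$.

If $x<\min_i\ell_i$, then $\Psi_i(x-u_i)\le b_i^+$ for all $i$. Summing gives $\big(\sum_i\psi_i(x-u_i),\,n\big)\le(0,0)$. Thus $\sum_i\psi_i(x-u_i)<0$, and $x\le f(\boldsymbol u)$. If $x>\max_ir_i$, summing $-\Psi_i(x-u_i)\le b_i^-$ gives $\sum_i\psi_i(x-u_i)\ge0$, and $x\ge f(\boldsymbol u)$. Hence $\min_i\ell_i\le f(\boldsymbol u)\le\max_ir_i$. With Proposition 1, this proves the first assertion.

In one round, agent $i$ sends at most $(s_i^\pm)_+$ in total and receives nonnegative amounts. Therefore
$$b_i^\pm(k+1)\ge\min\{b_i^\pm(k),\ \pm\Psi_i(o_i(k))\}.$$
By (2) and Assumption 1,
$$\ell_i(k+1)\ge\min\{\ell_i(k),u_i(k)+o_i(k)\}-\sigma,$$
$$r_i(k+1)\le\max\{r_i(k),u_i(k)+o_i(k)\}+\sigma.$$
So $\boldsymbol v_i(k+1)\preceq\boldsymbol\beta(k)+\sigma\mathbf 1$. Each bracket stored in a ballot or report at time $k+1$ is either $\boldsymbol v_i(k+1)$ or a componentwise maximum of brackets stored at time $k$. If (T2) sets $x_i$, then $x_i=u_i+o_i$ lies in the interval of such a bracket. Otherwise $x_i$ is unchanged and $u_i+o_i$ moves by at most $\sigma$. This proves the second assertion.

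The consequences follow because $I(\boldsymbol\beta(k))$ contains every $x_i(k)$ and also $I(\boldsymbol V(k))$, which lies in $[\min_iu_i(k),\max_iu_i(k)]$. ■

Given $H$, put $T=2H+2$. We call the rounds $\kappa,\dots,\kappa+4T-1$ a *regular epoch* if
$$\kappa\ge3D+2,\qquad 4T\mid C+\kappa-1,\qquad\bar H\equiv H\ \text{ on }[\kappa-2D-1,\ \kappa+4T-1].$$
Then $T\le4D$. By Lemma 1, in each round $k$ of a regular epoch all agents have $T_i=T$ and $\tau_i=k-\kappa$.

**Lemma 3 (Election):** *Consider a regular epoch starting at $\kappa$. Let $\mathcal R^*$ be the set of $j\in\mathcal R(\kappa)$ whose report $\boldsymbol a_j(\kappa-1)$ is largest among the roots, and call this report $\boldsymbol a^*$.*

i) *From time $\kappa+T-1$ to the end of the epoch, every ballot contains $\boldsymbol a^*$. The parents form a fixed spanning forest of depth at most $H$ with root set $\mathcal R^*$. Moreover, $\mathcal R(\kappa+4T)=\mathcal R^*$.*

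ii) *At the end of the epoch, the report of each root is the componentwise maximum of the reports created in its tree at time $\kappa+3T$.*

iii) *If $\mathcal R^*\ne\mathcal R(\kappa)$ and a regular epoch starts at $\kappa+4T$, then $|\mathcal R(\kappa+8T)|\le|\mathcal R(\kappa)|/2$.*

*Proof:* In round $\kappa$, the roots issue ballots with stamp $C+\kappa$, which exceeds all earlier stamps. No other ballot is issued in the epoch. So for $0\le t<4T$,
$$B_i(\kappa+t)=\max\big\{\big(C+\kappa,\boldsymbol a_j(\kappa-1),-\operatorname{dist}(i,j)\big):\ j\in\mathcal R(\kappa),\ \operatorname{dist}(i,j)\le t\big\}\tag{6}$$
whenever this set is nonempty. A root survives to time $\kappa+t$ exactly when no root within distance $t$ issued a larger report.

Let $\mathcal R'=\mathcal R(\kappa+2H+1)$. It contains $\mathcal R^*$, and $\operatorname{rad}(\mathcal R')\le H$ by regularity. Assign to each agent a nearest member of $\mathcal R'$. Members assigned to adjacent agents are within distance $2H+1$ and both survived, so they issued equal reports. By connectivity, all members of $\mathcal R'$ issued the same report. Thus $\mathcal R'=\mathcal R^*$.

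By (6), from time $\kappa+H$ to the end of the epoch, every ballot equals $(C+\kappa,\boldsymbol a^*,-\operatorname{dist}(i,\mathcal R^*))$. In rounds $\kappa+H+1,\dots,\kappa+4T$, the root set is therefore $\mathcal R^*$, and the parent of any other agent is its first neighbor closer to $\mathcal R^*$. This proves i). Part ii) follows because (T6) runs for $T-1\ge H$ rounds on this forest.

For iii), a root ends the epoch with flag $1$ exactly when its tree contains a member of $\mathcal R(\kappa)\setminus\mathcal R^*$. At least one root does. The flag is the first entry of a report, so only such roots survive the next epoch. Since the trees are disjoint,
$$|\mathcal R(\kappa+8T)|\le\min\{|\mathcal R^*|,\ |\mathcal R(\kappa)\setminus\mathcal R^*|\}\le|\mathcal R(\kappa)|/2.\qquad■$$

**Lemma 4 (Bisection):** *Suppose regular epochs start at $\kappa$, $\kappa+4T$, and $\kappa+8T$, and $\mathcal R(\kappa+12T)=\mathcal R(\kappa)$. Put $k_j=\kappa+(3+2j)T$ for $j=0,1,2,3$. Then every $x_i$ equals the midpoint $\theta$ of $I(\boldsymbol V(k_0))$ on $[k_1,k_3)$, and*
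$$w(k_2)\le\tfrac12w(k_0)+6\sigma T,\qquad W(k_3)\le\tfrac12w(k_0)+10\sigma T.$$

*Proof:* Reports are created at times $k_0$ and $k_2$, and (T2) is applied at times $k_1$ and $k_3$. No root is eliminated, so by Lemma 3 all trees produce the same report from the data at time $k_0$. Its bracket must be $\boldsymbol V(k_0)$. Likewise, every tree produces the bracket $\boldsymbol V(k_2)$ from the data at time $k_2$.

At time $k_1$, every ballot therefore contains $\boldsymbol V(k_0)$, whose interval is nonempty by Lemma 2. Every agent sets $x_i=u_i+o_i=\theta$. The brackets in all reports $\boldsymbol a_i(k_1)$ are $\preceq\boldsymbol V(k_0)$, and no transfer occurs between $k_0$ and $k_1$. The same reasoning applies to $k_2$ and $k_3$. Hence
$$\boldsymbol\beta(k_1)\preceq\boldsymbol V(k_0)+2\sigma T\mathbf 1,\qquad\boldsymbol\beta(k_3)\preceq\boldsymbol V(k_2)+2\sigma T\mathbf 1.\tag{7}$$

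At time $k_1$ we have $\sum_i(s_i^++s_i^-)=\sum_i(b_i^++b_i^-)=0$. So for some tree and some sign, the total surplus of the tree is nonnegative. We claim that all agents of this tree have nonnegative surplus of that sign at time $k_2$.

Number the rounds of (T3) from $1$ to $2H+1$. By downward induction on the depth $d\ge1$, an agent at depth $d$ receives nothing after round $H-d$, and has nonpositive surplus after round $H-d+1$. Surpluses are thus constant after round $H$. By the same induction, from round $2H+1-d$ on, its request equals the total deficit $\sum_j(-s_j)$ of its subtree.

Transfers preserve the total surplus of the tree. Hence the root can pay all its requests in the first round of (T4). An agent that has been paid has surplus equal to the sum of its stored requests, and pays them in the next round. The claim follows after $H$ rounds.

If the sign is $+$, then (2) gives $\ell_i(k_2)\ge u_i(k_2)+o_i\ge\theta-2\sigma T$ throughout this tree. Its bracket is $\boldsymbol V(k_2)$, so $I(\boldsymbol V(k_2))\subseteq[\theta-2\sigma T,\infty)$. If the sign is $-$, we obtain $I(\boldsymbol V(k_2))\subseteq(-\infty,\theta+2\sigma T]$ in the same way.

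By (7) and Lemma 2, we also have $\boldsymbol V(k_2)\preceq\boldsymbol\beta(k_2)\preceq\boldsymbol V(k_0)+4\sigma T\mathbf 1$. So $I(\boldsymbol V(k_2))$ lies within distance $w(k_0)/2+4\sigma T$ of $\theta$. Combining the two inclusions gives the bound on $w(k_2)$. Finally, (7) gives $W(k_3)\le w(k_2)+4\sigma T$. ■

To state the main result, define
$$\Delta=66D,\qquad N=2\lceil\log_2(nD)\rceil+3,\qquad k^*=(N+1)\Delta,\qquad\mu=2^{-1/\Delta}.$$
Since $D<n$, we have $N=O(\log n)$.

**Theorem 1:** *Let a connected network as in Section II-A run the protocol of Section IV-A from an arbitrary state, under Assumption 1. Let $\mathrm{obj}$ be the median or any function of the form (1), including the average and the maximum. Then:*

i) *$e(k)$ converges R-linearly to $[0,48\sigma D]$ with rate $2^{-1/(16D)}$;*

ii) *for every $k\ge k^*$,*
$$e(k)\le\mu^{k-k^*}S(0)+132(N+3)\,\sigma D;$$

iii) *for all but at most $4N\Delta$ values of $k\ge k^*$,*
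$$e(k)\le\mu^{k-k^*}S(0)+660\,\sigma D.$$

Setting $\sigma=0$ in ii) gives the following.

**Corollary 1:** *In the setting of Theorem 1, let the signals be constant and let $\epsilon\in(0,1)$. Then $e(k)\le\epsilon S(0)$ for all $k\ge k^*+\Delta\log_2(1/\epsilon)$. This time is $O(D\log(n/\epsilon))$, independently of the initial state.*

*Proof of Theorem 1:* We take $\mathrm{obj}=f$ and prove iii) with $2N\Delta$ exceptions. The median case follows, because its error is at most the mean of the errors of the two copies.

*Part i).* By Lemma 1, $\mathcal R(k)$ is eventually constant. From some time $\kappa_0$ on, regular epochs therefore start at $\kappa_j=\kappa_0+4Tj$, and Lemma 4 applies at each $\kappa_j$. The lengths $w_j=w(\kappa_j+3T)$ satisfy $w_{j+1}\le w_j/2+6\sigma T$, so $w_j\le2^{-j}w_0+12\sigma T$.

For $\kappa_j+5T\le k<\kappa_j+9T$, each estimate is the midpoint of an interval of length $w_j$ that contains $f(\boldsymbol u(\kappa_j+3T))$. Thus
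$$e(k)\le\tfrac12w_j+6\sigma T\le2^{-j-1}w_0+12\sigma T.$$
Since $T\le4D$, this proves i).

*Parts ii) and iii).* Call an integer $m\ge0$ *good* if $m\ge1$ and $\mathcal R(m\Delta)=\mathcal R((m+1)\Delta)$, and *bad* otherwise. We use two claims, proved below.

a) At most $N$ integers are bad.

b) If $m$ is good, then $W((m+1)\Delta)\le\frac12\min\{W(m\Delta),S(m\Delta)\}+2\sigma\Delta$.

Let $\gamma_m=1/2$ for good $m$ and $\gamma_m=1$ for bad $m$. Define $Z_0=0$, $Z_{m+1}=\gamma_mZ_m+1$, and
$$M_m=\gamma_0\cdots\gamma_{m-1}S(0)+2\sigma\Delta Z_m,$$
so that $M_{m+1}=\gamma_mM_m+2\sigma\Delta$.

The first good integer $m_1$ is at most $N$, and $S(m_1\Delta)\le S(0)+2\sigma\Delta m_1=M_{m_1}$. Claim b) and Lemma 2 then give $W(m\Delta)\le M_m$ for all $m>m_1$, by induction. For $m\ge N+1$ and $m\Delta\le k<(m+1)\Delta$, it follows that
$$e(k)\le2^{N-m}S(0)+2\sigma\Delta(Z_m+1)\le\mu^{k-k^*}S(0)+132\,\sigma D\,(Z_m+1).\tag{8}$$
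By claim a), a product of $t$ consecutive factors $\gamma_m$ is at most $\min\{1,2^{N-t}\}$. Summing over $t\ge0$ gives $Z_m\le N+2$, which proves ii).

The quantity $(Z_m-2)_+$ starts at zero. It grows by at most one at a bad step and is halved at a good step. A good step with $Z_m>4$ reduces it by more than one, so there are at most $N$ such steps. Hence $Z_m>4$ for at most $2N$ integers $m$, and (8) proves iii).

*Proof of claim a):* The function $\Phi(k)=\log_2(|\mathcal R(k)|/\bar H(k))$ is nonincreasing and lies between $-\log_2(2D)$ and $\log_2n$. Let $m\ge1$ be bad, and choose $k\in(m\Delta,(m+1)\Delta]$ with $\mathcal R(k)\ne\mathcal R(k-1)$. We show that $\Phi$ falls by at least one on the window $[k-19D,\,k+32D]$.

If $\bar H$ changes on this window, it at least doubles. Otherwise let $H$ be its value, and choose $\kappa\in[k-4T,k-1]$ with $4T\mid C+\kappa-1$. Since $4T\le16D$, regular epochs start at $\kappa$ and $\kappa+4T$, and $\kappa+8T$ lies in the window. Also $\mathcal R(\kappa+4T)\ne\mathcal R(\kappa)$. By Lemma 3 iii), the number of roots is at least halved on the window.

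Windows belonging to distinct integers $m$ of the same parity are disjoint, because $\Delta>51D$. Including $m=0$, there are at most $2\log_2(2nD)+1\le N$ bad integers.

*Proof of claim b):* Both $\mathcal R$ and $\bar H$ are constant on $[m\Delta,(m+1)\Delta]$. Let $H$ be the value of $\bar H$, and choose $\kappa\in[m\Delta+2D+1,\ m\Delta+2D+4T]$ with $4T\mid C+\kappa-1$. Then $\kappa+12T\le(m+1)\Delta$, so Lemma 4 applies. Together with Lemma 2, it gives
$$W((m+1)\Delta)\le\tfrac12w(k_0)+10\sigma T+2\sigma\big((m+1)\Delta-k_3\big),$$
$$w(k_0)\le\min\{W(m\Delta),S(m\Delta)\}+2\sigma(k_0-m\Delta).$$
Since $k_3-k_0=6T$, the terms containing $\sigma$ add up to at most $2\sigma\Delta$. ■

**Remark 2:** *Suppose agents or links are added or removed once, and the new graph is connected. Since the initial state is arbitrary, Theorem 1 applies again from the time of the change, without re-initialization.*

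## V. OPTIMALITY AND COMPARISON

### A. A lower bound on every graph

**Proposition 2:** *Fix a connected graph, an objective as in Theorem 1, and $\sigma>0$. Consider any deterministic protocol in which $x_i(k)$ depends on $u_j(k')$ only for $k'\le k-\operatorname{dist}(i,j)$. For every initial state, there are signals satisfying Assumption 1 such that $\limsup_ke(k)\ge\sigma D/2$.*

*Proof:* Let $\operatorname{dist}(a,b)=D$, and let $\boldsymbol\delta^a$ and $\boldsymbol\delta^b$ have entries $\sigma\operatorname{dist}(a,j)$ and $\sigma\operatorname{dist}(b,j)$. Then $\boldsymbol\delta^a+\boldsymbol\delta^b\succeq\sigma D\mathbf 1$. The objective is monotone and commutes with translations, so
$$\mathrm{obj}(\boldsymbol\delta^a)\ge\sigma D+\mathrm{obj}(-\boldsymbol\delta^b),\qquad\mathrm{obj}(\boldsymbol\delta^b)\ge\sigma D+\mathrm{obj}(-\boldsymbol\delta^a).$$
Adding these inequalities, and exchanging $a$ and $b$ if necessary, gives $\mathrm{obj}(\boldsymbol\delta^a)-\mathrm{obj}(-\boldsymbol\delta^a)\ge\sigma D$.

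Suppose the signals are defined up to a time $K-D$ at which they all vanish. Consider the two continuations
$$u_j(k)=\pm\sigma\big(k-K+\operatorname{dist}(a,j)\big)_+,\qquad K-D\le k\le K.$$
They agree for $k\le K-\operatorname{dist}(a,j)$, so they produce the same $x_a(K)$. Since $\boldsymbol u(K)=\pm\boldsymbol\delta^a$, one of them has $e(K)\ge\sigma D/2$. Choose it, return the signals to zero in $D$ rounds, and repeat. ■

Thus the radius in Theorem 1 i) is within a factor $96$ of the optimum on each graph.

### B. Comparison with DOT-ADMM

With $\eta_i=|\mathcal N_i|$, $\alpha\in(0,1)$, and $\rho>0$, the protocol of [1] is
$$x_i(k)=\operatorname*{argmin}_{x\in\mathcal X_{i,k}}\Big\{\tfrac1p|x-u_i(k)|^p+\tfrac{\rho\eta_i}2x^2-x\sum_{j\in\mathcal N_i}z_{ij}(k-1)\Big\},$$
$$z_{ij}(k)=z_{ij}(k-1)+\alpha\big(2\rho x_j(k)-z_{ij}(k-1)-z_{ji}(k-1)\big).\tag{9}$$
The median uses $p=1$ and $\mathcal X_{i,k}=\mathbb R$. The maximum uses $p=2$ and $\mathcal X_{i,k}=[u_i(k),\infty)$.

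**Proposition 3:** *Fix a connected graph, $\alpha$, $\rho$, and $\boldsymbol z(0)$. In each of the following cases, there are signals satisfying Assumption 1 for which the error of DOT-ADMM is unbounded:*

i) *the median, if $\sigma>2\alpha n/(\rho\sum_i\eta_i)$;*

ii) *the maximum, if $n\ge3$ and $\sigma>0$.*

*Proof:* Let $\lambda_i(k)=\sum_jz_{ij}(k-1)-\rho\eta_ix_i(k)$, and let $\zeta(k)$ be the sum of all $z_{ij}(k)$.

i) Optimality of $x_i(k)$ gives $|\lambda_i(k)|\le1$. Summing (9) gives $\zeta(k)=\zeta(k-1)-2\alpha\sum_i\lambda_i(k)$. Hence
$$\rho\sum_i\eta_ix_i(k)=\zeta(k-1)-\sum_i\lambda_i(k)\le2\alpha nk+O(1).$$
For the signals $u_i(k)=\sigma k$, the error grows linearly.

ii) Let $\xi(k)$ start at zero and move by $\sigma$ per round, turning at the values $\sigma,-2\sigma,3\sigma,-4\sigma,\dots$. Set $u_1=\min\{0,\xi\}$, $u_2=\min\{0,-\xi\}$, and $u_j(k)=-\sigma k$ for $j\ge3$. The maximum is always zero.

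Suppose $|x_i(k)|\le\varepsilon$ for all $i$ and $k$. By (9), $z_{ij}+z_{ji}$ obeys a linear recursion with coefficient $1-2\alpha\in(-1,1)$ and bounded input, so it is bounded. It follows that $\sum_i\lambda_i$ is bounded. By (9) again, every $z_{ij}$ has bounded increments, and so does $\lambda_1$.

Whenever $u_i(k)<-\varepsilon$, the constraint of agent $i$ is inactive, and $\lambda_i(k)=x_i(k)-u_i(k)$. Fix an integer $K>\varepsilon/\sigma$. There are arbitrarily large $k$ with $\xi(k)=-K\sigma$ and $\xi(k+2K)=K\sigma$. At time $k$, we have $|\lambda_1|\le\varepsilon+K\sigma$. At time $k+2K$, we have $|\lambda_2|\le\varepsilon+K\sigma$ and $\lambda_j\ge\sigma k-\varepsilon$ for $j\ge3$. Therefore
$$\lambda_1(k+2K)\le-(n-2)\sigma k+O(1),$$
which contradicts the bounded increments of $\lambda_1$. ■

The proof in [1] uses a subregularity constant that is global and uniform in time, which piecewise affinity alone does not provide. It also describes the fixed points through $\mathrm{obj}(\boldsymbol u)$ only, although they depend on the individual signals. Proposition 3 does not affect the conclusion of [1] for the average, or convergence for constant signals.

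## VI. CONCLUSIONS

On every fixed connected undirected network with synchronous and reliable links, the optimal worst-case asymptotic error of deterministic protocols for the average, maximum, and median is of order $\sigma D$. Anonymous agents attain this order from any initial state, without global information and with a fixed number of scalars per link. We have not optimized the constants, and we do not know whether the factor $\log n$ in Theorem 1 ii) is necessary. Extensions to asynchronous, lossy, or quantized communication remain open.
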